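# Bias of Variance Estimators for Cross-Validation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A test based on cross-validation needs an estimate of the variance of the cross-validation error. Nadeau and Bengio showed that, for repeated random train/test splits, no linear or quadratic function of the observed losses is unbiased for this variance in general. We prove their theorem in a few lines, without computing the variance or the covariance matrix of the losses. We exhibit two centered losses whose second moments all differ by the same constant. The variance changes by that constant, but the expectation of the estimator cannot change. A second short argument removes the restriction to quadratic estimators, even for 0–1 losses. Both proofs are self-contained and hold for every training set size, test set size and number of splits.

## 1 The Cross-Validation Estimator and its Variance

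The losses recorded in a cross-validation experiment are dependent, because the same examples are reused for training and for testing. This makes the variance of their average hard to estimate. The main theorem of (Nadeau & Bengio, 2003), their Proposition 3, says that no linear or quadratic function of the losses estimates it without bias. This paper gives a simpler proof.

We use their framework. Fix integers $n_1,n_2,J\ge 1$ and put $n=n_1+n_2$ and $N=n_2J$.

- The data $Z_1,\dots,Z_n$ are independent with common distribution $P$.
- A *loss* is any real function $\mathcal L(D;z)$ of $n_1$ training examples $D$ and one test example $z$. All the losses we use are symmetric in the training examples.
- A *split* is a uniformly random training set of $n_1$ indices from $\{1,\dots,n\}$, together with a list of the other $n_2$ indices. The list may be in increasing order, in random order, or in any other order. We draw $J$ independent and identically distributed splits, independently of the data.
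- Each split gives a block of $n_2$ test losses, and the blocks together form $\vec L=(L_1,\dots,L_N)$. Entry $a$ has training set $S(a)$ and test index $i(a)\notin S(a)$, so that $L_a=\mathcal L(Z_{S(a)};Z_{i(a)})$.

All entries have the same expectation $\mu$, the generalization error for training size $n_1$. Its cross-validation estimator is

$$\hat\mu=\frac1N\sum_{a=1}^N L_a .$$

We call $V:\mathbb R^N\to\mathbb R$ a *general unbiased estimator* of $Var[\hat\mu]$ if

$$E[V(\vec L)]=Var[\hat\mu]\qquad\text{for all } P \text{ and } \mathcal L, \tag{1}$$

where the expectation and the variance are over both the data and the splits. The function $V$ may depend on $n_1$, $n_2$ and $J$. As in the original theorem, its only argument is $\vec L$; Appendix A.1 shows that this condition is needed. We use (1) only for distributions on at most three points, so all expectations are finite sums.

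The simplest earlier proof known to us is the original one. It introduces four variances and covariances $\sigma_0,\dots,\sigma_3$ and derives a formula for $Var[\hat\mu]$ from a lemma on equicorrelated variables. It then writes the covariance matrix of $\vec L$ with Kronecker products, evaluates $E[V(\vec L)]$ with traces, and compares coefficients. The comparison assumes that a certain linear relation among the $\sigma$'s fails for some $P$ and $\mathcal L$, which is not checked there. We keep one step of that proof, the observation that the quadratic coefficients of $V$ must sum to zero. One counting identity replaces the rest and also supplies the required examples.

Several related results are known. The analogue for $K$-fold cross-validation is due to (Bengio & Grandvalet, 2004), where analytic estimators are reduced to quadratic ones by a Taylor expansion. A version for abstract equicorrelated variables, whose mean, variance and covariance are treated as unknown parameters, appears in (Afendras & Markatou, 2016). Matching the second moments of two models is a known way to defeat quadratic estimators; see (Yap, 2026) for an instance outside cross-validation. Our two losses exploit the covariance between the effects of an example in training and in testing, which is studied in general in (O'Connell & Speiser, 2026). Our second proof treats an expectation as a polynomial in the probabilities, a device from (Halmos, 1946). That device is applied to a $K$-fold covariance term in (Luo, Cheng, Cremers, & Meng, 2026, Theorem D.3). To our knowledge, the two constructions below are new.

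Section 2 proves the theorem of Nadeau and Bengio. Section 3, which is logically independent of it, treats arbitrary functions of the losses. We conclude in Section 4.

## 2 Analysis of Quadratic Estimators of $Var[\hat\mu]$

This section contains the complete proof of the theorem. We begin with the two losses.

**Lemma 1** *Let each $Z_i$ be $+1$ or $-1$ with equal probability, and let*

$$\mathcal L(D;z)=n_2z,\qquad \mathcal L'(D;z)=n_2z+2\sum_{d\in D}d .$$

*The corresponding vectors $\vec L$ and $\vec L'$ have mean zero, and*

$$E[L'_aL'_b]=E[L_aL_b]+4n_1\qquad\text{for all } a,b\in\{1,\dots,N\}.$$

**Proof** The means vanish because $E[Z_i]=0$. Put $T_a=\sum_{i\in S(a)}Z_i$, so that $L'_a=L_a+2T_a$. Since the $Z_i$ are orthonormal and independent of the splits,

$$E[(L_a+T_a)\,T_b]=n_2\,\mathrm{Prob}\big(i(a)\in S(b)\big)+E\,|S(a)\cap S(b)|=n_1. \tag{2}$$

Indeed, the middle expression is $0+n_1$ if $a$ and $b$ come from the same split, and it is $n_2\frac{n_1}{n}+n_1\frac{n_1}{n}=n_1$ if they come from independent splits. Now take expectations in

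$$L'_aL'_b-L_aL_b=2(L_a+T_a)T_b+2(L_b+T_b)T_a. \qquad\blacksquare$$

**Proposition 1** (Nadeau & Bengio, 2003) *No function of the form*

$$V(\vec L)=\sum_{a,b}A_{ab}L_aL_b+\sum_a\beta_aL_a+c$$

*is a general unbiased estimator of $Var[\hat\mu]$.*

**Proof** Suppose that $V$ satisfies (1). A constant loss $t$ gives $Var[\hat\mu]=0$, so $V(t,\dots,t)=0$ for all $t$, and hence $\sum_{a,b}A_{ab}=0$. Now pass from $\mathcal L$ to $\mathcal L'$ in Lemma 1. The expectation of $V$ changes by $4n_1\sum_{a,b}A_{ab}=0$. But $Var[\hat\mu]$, which for a centered loss is the average of the $E[L_aL_b]$, increases by $4n_1$. This contradicts (1). $\blacksquare$

Two comments may help to interpret the proof.

- As far as first and second moments are concerned, $\vec L'$ looks like $\vec L$ with one independent noise variable, of variance $4n_1$, added to every entry. We could not simply add such a variable, since a loss is a function of its own training set and test example only. Identity (2) produces the same effect within the framework.
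- Every loss used above arises in a comparison of two regression algorithms. Take $z$ as the input and $0$ as the output, and let the algorithms predict $(\mathcal L(D;z)+1)/2$ and $(\mathcal L(D;z)-1)/2$. Their squared errors differ by exactly $\mathcal L(D;z)$.

## 3 Analysis of Arbitrary Estimators of $Var[\hat\mu]$

The abstract of (Nadeau & Bengio, 2003) announces bias for all estimators computed from the results of the experiment. Their proof covers only the quadratic class, because the expectations of other estimators are not determined by means and covariances. We now treat every function of $\vec L$. The idea is to find two losses that cannot be told apart when the data contain one example of each of two rare kinds.

**Proposition 2** *No function $V$ is a general unbiased estimator of $Var[\hat\mu]$. This remains true if (1) is required only for losses with values in $\{0,1\}$.*

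**Proof** Suppose that $V$ satisfies (1) for such losses. Then $W=\hat\mu^2-V(\vec L)$ is a function of $\vec L$ with $E[W]=\mu^2$.

Let each $Z_i$ take the values $0,1,2$ with probabilities $p_0,p_1,p_2$ proportional to $1,x_1,x_2$, where $x_1,x_2>0$. For $k=1,2$, define

$$\mathcal L_k(D;z)=I[D\text{ contains a }1]+I[D\text{ contains only zeros and }z=k],$$

where $I[\ ]$ denotes an indicator. The two events are disjoint, so $\mathcal L_k$ has values in $\{0,1\}$. As $x\to0$, its generalization error is

$$\mu_k=1-(1-p_1)^{n_1}+p_0^{n_1}p_k=n_1x_1+x_k+O(\|x\|^2).$$

For a data set $\mathbf z\in\{0,1,2\}^n$, let $m_1(\mathbf z)$ and $m_2(\mathbf z)$ count its ones and twos. Let $w_k(\mathbf z)$ be the expectation of $W$ over the splits when the data are $\mathbf z$ and the loss is $\mathcal L_k$. It does not depend on $x$. Multiplying $E[W]=\mu_k^2$ by $(1+x_1+x_2)^n$ gives

$$\sum_{\mathbf z}w_k(\mathbf z)\,x_1^{m_1(\mathbf z)}x_2^{m_2(\mathbf z)}=(n_1x_1+x_k)^2+O(\|x\|^3). \tag{3}$$

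The coefficient of $x_1x_2$ in the polynomial on the left is therefore $0$ for $k=1$ and $2n_1$ for $k=2$. We obtain a contradiction by showing that it does not depend on $k$.

This coefficient is a sum over ordered pairs $u\ne v$. The term for $(u,v)$ is $w_k(\mathbf z)$, where $z_u=k$, $z_v=3-k$, and all other examples are $0$. Consider the block of losses that one split produces on these data.

- If the training set avoids both $u$ and $v$, the block has a $1$ at test index $u$ and zeros elsewhere, for either value of $k$.
- Otherwise the block is all ones or all zeros, according to whether the training set contains the unique example equal to $1$. The unconditional probability that it contains this example is $n_1/n$, for either value of $k$.

So the distribution of a block does not depend on $k$. The $J$ blocks are independent given the data, so the distribution of $\vec L$ does not depend on $k$ either. The two sums thus agree term by term. $\blacksquare$

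Each $\mathcal L_k$ is a misclassification loss: take $z$ as the input, $0$ as the true label, and $\mathcal L_k(D;z)$ as the predicted label. Two fixed classification algorithms on a three-point input space therefore suffice to rule out every $V$.

## 4 Conclusion

We have derived the theorem of Nadeau and Bengio from identity (2) and the fact that a constant loss has zero variance. The proof needs no variance formula and no matrix algebra, and it names the learning problems on which an estimator must fail. A comparison of one polynomial coefficient gives the same conclusion for all functions of the losses.

Both arguments use losses built for the purpose, which is enough to refute unbiasedness in general. They leave open how large the bias must be within a restricted family of algorithms, such as the stable ones.

## Appendix

### A.1 Estimators that also see the splits

This appendix is not used in the proofs. It shows that both propositions can fail if the estimator may also depend on the realized splits. The idea is that of (Fuchs, Hornung, De Bin, & Boulesteix, 2013), where it is applied to the average over all splits.

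Suppose that $J\ge2$ and $n\ge2n_1+2$. With positive probability the first two training sets are disjoint, and at least two indices then lie outside both. Hence there are fixed entries $a$ and $b$ for which the event

$$G=\big\{\,S(a)\cup\{i(a)\}\ \text{ and }\ S(b)\cup\{i(b)\}\ \text{ are disjoint}\,\big\}$$

has a known probability $\pi>0$. Given any splits for which $G$ occurs, $L_a$ and $L_b$ are independent and each has mean $\mu$. For every square-integrable loss we therefore have

$$E\left[\hat\mu^2-\frac{I[G]}{\pi}\,L_aL_b\right]=E[\hat\mu^2]-\mu^2=Var[\hat\mu].$$

This estimator is quadratic in the losses, but its coefficients depend on the splits. Those in Proposition 1, as in the original theorem, are fixed.
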